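# Deterministic and randomly stopped inner iterations for preconditioned saddle point linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Indefinite preconditioners for saddle point systems require a Schur complement solve, which may be carried out by an inner iteration. We determine, up to constants, how much the optimal worst-case convergence factor deteriorates when only $k$ inner steps per outer step are allowed on average. The setting is exact arithmetic, unrestricted dimension, known spectral bounds, and access to the blocks through matrix-vector products. If $q$ is the convergence factor of the inner iteration, the loss is of order $q^k$ for deterministic algorithms and of order $q^{2k}$ for randomized ones, whose error is measured in mean square. Thus no deterministic algorithm is optimal for large $k$, and as the admitted loss tends to zero, randomization saves half of the inner steps. The better order is attained by a short recurrence whose inner Conjugate Gradient iteration is stopped at random. The same two orders hold for positive definite systems with an inexactly applied preconditioner.

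**Contents**

1. Introduction
2. Optimal convergence factors of inner-outer algorithms
3. Upper estimates
4. Lower estimates
5. Positive definite systems
6. Concluding remarks

## 1 Introduction

This paper concerns the iterative solution of

$$\mathcal K z=\begin{bmatrix}f\\ g\end{bmatrix},\qquad \mathcal K=\begin{bmatrix}A&B^T\\ B&0\end{bmatrix},\qquad z=\begin{bmatrix}x\\ y\end{bmatrix},\tag{1}$$

where $A$ is symmetric and $B$ has full row rank; applications are surveyed by Benzi et al. [2]. We assume that symmetric positive definite (SPD) matrices $\hat A$ and $\hat S$ are available with

$$0\le A\le \hat A,\qquad x^TAx\ge\alpha\,x^T\hat Ax\quad\forall x\in\ker B,\qquad \hat S\le B\hat A^{-1}B^T\le\beta\hat S,\tag{2}$$

where $0<\alpha<1<\beta$. When $A<\hat A$ and $\hat S<B\hat A^{-1}B^T$, Schöberl and Zulehner [14] showed that Conjugate Gradients (CG) in a non-standard inner product can be used with the indefinite preconditioner

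$$\widehat{\mathcal K}=\begin{bmatrix}\hat A&B^T\\ B&B\hat A^{-1}B^T-\hat S\end{bmatrix};\tag{3}$$

see also Bank et al. [1]. Tani and Simoncini [15] described more precisely how the preconditioned spectrum depends on the quality of $\hat A$ and $\hat S$.

Set

$$p=\frac{1-\sqrt\alpha}{1+\sqrt\alpha},\qquad q=\frac{\sqrt\beta-1}{\sqrt\beta+1}.$$

With the exact matrix $B\hat A^{-1}B^T$ in place of $\hat S$, (3) is a constraint preconditioner [9], and one obtains the convergence factor $p$ per product with $A$. Otherwise $\hat S$ can be improved by an inner iteration, which converges with factor $q$. We ask how close to $p$ one can get with $k$ inner steps per outer step.

After $k$ suitably scaled Chebyshev steps, $\beta$ becomes $1+O(q^k)$. The upper eigenvalue bound in [14] is $\beta(1+\sqrt{1-1/\beta})$, which is sharp according to [15], so these spectral estimates give the factor $p+O(q^{k/2})$. We prove that, for fixed $\alpha$ and $\beta$, the best worst-case factor is $p+\Theta(q^k)$ among deterministic matrix-vector algorithms and $p+\Theta(q^{2k})$ among randomized ones. The improvement requires a random number of inner steps. Random vectors or coefficients cannot produce it if the order of the products is fixed in advance.

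Inner-outer iterations were analyzed by Golub and Overton [7] and by Golub and Ye [8], and Giladi et al. [6] optimized the inner tolerances of the Chebyshev method. These works treat particular methods. For positive definite $A$, Salim et al. [12], building on Scaman et al. [13], determined the optimal numbers of products with $A$ and with $B$ up to constant factors. Such bounds do not resolve the distance from $p$.

Randomization is known to help for sums of many terms [17] and within classes of fixed-step methods [18]. Unbiased random truncation of CG is due to Filippone and Engler [5] and Potapczynski et al. [11], and Carmon et al. [3] use debiased inner solves in accelerated optimization. To our knowledge, a strict advantage over all deterministic algorithms for (1) has not been proved before, nor has its size been determined.

## 2 Optimal convergence factors of inner-outer algorithms

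After the change of variables $x\mapsto\hat A^{1/2}x$, $y\mapsto\hat S^{1/2}y$, we may assume that $\hat A=I$ and $\hat S=I$. We write $S=BB^T$, so that $I\le S\le\beta I$. Norms are Euclidean unless marked otherwise. In the original variables, the method of Section 3 needs only solves with $\hat A$ and $\hat S$.

Let $N\ge1$ be an integer and let $k>0$ be real. An *algorithm with budget* $(N,k)$ receives $\alpha,\beta,f,g$. It performs at most $N$ products with $A$ and at most $kN$ products with each of $B$ and $B^T$, and returns a vector $z$. It may choose the vectors and the order of the products adaptively, and all other computations are free. A *randomized* algorithm also has access to a random seed.

The *schedule* of a run is the word in the letters $\mathsf A$ and $\mathsf B$ that records the order of the products with $A$ and $B$. Krylov methods in any inner product, including flexible methods with adaptive inner tolerances, are deterministic algorithms in this sense.

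Let $z^*$ denote the solution of (1), and define

$$\mathcal E_{\rm ran}(N,k)=\inf\,\sup\,\frac{(\mathbb E\|z-z^*\|^2)^{1/2}}{\|z^*\|}.$$

The infimum is over randomized algorithms with budget $(N,k)$. The supremum is over all problems, of any dimension, that satisfy (2). Define $\mathcal E_{\rm det}$ in the same way for deterministic algorithms. In either case the *optimal convergence factor* and the *loss* are

$$\rho(k)=\limsup_{N\to\infty}\mathcal E(N,k)^{1/N},\qquad \mathcal L(k)=\frac{\rho(k)^2-p^2}{1-p^2}.$$

Thus $\mathcal L=0$ means that nothing is lost with respect to exact inner solves, and $\mathcal L=1$ means that there is no linear convergence.

**Theorem 1** *Let $0<\alpha<1<\beta$ and $k>0$. Then*

$$p\,q^{k}\le\mathcal L_{\rm det}(k)\le\frac{200}{(pq)^2}\,q^{k},\tag{4}$$

$$q^{2k}\le\mathcal L_{\rm ran}(k)\le\frac{15000}{(pq)^5}\,q^{2k}.\tag{5}$$

*The lower bound in (4) also holds for randomized algorithms whose schedule is fixed in advance.*

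The constants remain bounded as $\alpha\to0$ and $\beta\to\infty$. The following consequence is immediate.

**Corollary 2** *If $q^k<p^6q^5/15000$, then $\rho_{\rm ran}(k)<\rho_{\rm det}(k)$. For $0<\eta<1$, let $k(\eta)$ be the infimum of all $k$ with $\mathcal L(k)\le\eta$. Then*

$$k_{\rm det}(\eta)=\frac{\log(1/\eta)+O(1)}{\log(1/q)},\qquad k_{\rm ran}(\eta)=\frac{\log(1/\eta)+O(1)}{2\log(1/q)},$$

*where the $O(1)$ terms are bounded in terms of a positive lower bound for $pq$.*

We prove the upper bounds of Theorem 1 in Section 3 and the lower bounds in Section 4.

## 3 Upper estimates

Consider an inner system with matrix $S$ and solution $v^*$. We say that an inner solver with output $v$ has *accuracy* $\delta$ if

$$\|v-v^*\|_S\le\delta\|v^*\|_S.$$

It has *unbiased accuracy* $\delta$ if, conditionally on everything computed before the call,

$$\mathbb E\,v=v^*,\qquad \mathbb E\|v-v^*\|_S^2\le\delta^2\|v^*\|_S^2.$$

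The $i$-th CG iterate $v_i$, with $v_0=0$, has accuracy $2q^i$. The next estimator is the randomly truncated CG method of [11]. We include the bound that we need.

**Lemma 3** *Let $k_0\ge1$ be an integer. Let $K$ be an independent random integer with $P_i:=\mathbb P(K\ge i)=\min\{1,q^{i-k_0}\}$, so that $\mathbb EK=k_0+q/(1-q)$. Then*

$$v=\sum_{i=1}^K\frac{v_i-v_{i-1}}{P_i}$$

*has unbiased accuracy $\delta$ with $\delta^2=4q^{2k_0-1}$.*

**Proof:** The increments $v_i-v_{i-1}$ are $S$-orthogonal, vanish after CG terminates, and sum to $v^*$. Hence $\mathbb Ev=v^*$, and summation by parts gives

$$\mathbb E\|v-v^*\|_S^2=\sum_{i\ge1}\Big(\frac1{P_i}-1\Big)\|v_i-v_{i-1}\|_S^2=\sum_{i\ge k_0}\Big(\frac1{P_{i+1}}-\frac1{P_i}\Big)\|v^*-v_i\|_S^2.$$

The last sum is at most $4\|v^*\|_S^2\,(q^{-1}-1)\sum_{i\ge k_0}q^{k_0+i}=4q^{2k_0-1}\|v^*\|_S^2$. ♠

The outer iteration depends on a damping parameter $0<\varepsilon<2$. Define $\Gamma>4$ and $\rho\in(p,1)$ by

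$$\frac{(1+\rho)^2}{\rho}=\Gamma=\frac{4-2\varepsilon\alpha}{1-\alpha}.$$

Equivalently, $(1-\rho)^2/\rho=(1-\varepsilon/2)(1-p)^2/p$. It follows that $1-\rho\ge(1-\varepsilon/2)(1-p)$, and since $1+\rho\ge1+p$,

$$\frac{\rho^2-p^2}{1-p^2}\le\frac\varepsilon2.\tag{6}$$

Put $h_0=\rho(\Gamma-\varepsilon)$, $h_1=\varepsilon\rho^2$ and $h=h_0-h_1>0$. Starting from $x_0=x_{-1}=0$ and $y_0=y_{-1}=0$, we compute

$$\begin{aligned}
\tilde y&=(1+\rho)y_j-\rho y_{j-1},\\
\tilde x&=x_j+\rho^2(x_j-x_{j-1})+h_0(f-Ax_j)-h_1(f-Ax_{j-1})-hB^T\tilde y,\\
v&\approx v^*=S^{-1}(B\tilde x-g),\\
x_{j+1}&=\tilde x-B^Tv,\qquad y_{j+1}=\tilde y+v/h.
\end{aligned}\tag{7}$$

Setting formally $\rho=0$ and $h_0=1$ gives Richardson's method preconditioned by (3), with the inner solver in place of $\hat S^{-1}$. The additional terms form a two-step momentum method of the kind studied by Van Scoy and Lessard [16]. If $B^Ty_j$ is updated recursively, one step with $K$ inner CG steps costs one product with $A$ and $K+1$ products with each of $B$ and $B^T$.

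The analysis uses the polynomials

$$\theta(\zeta)=\zeta(\Gamma-\varepsilon-\varepsilon\zeta),\qquad D(\zeta,\lambda)=(1-\zeta/\rho)(1-\rho\zeta)+\lambda\,\theta(\zeta).$$

On the unit circle we have $|\theta|\le\Gamma$. We also have $|D(\zeta,\lambda)|\le\Gamma$ there for $0\le\lambda\le1$, because $D$ is affine in $\lambda$ and $D(\zeta,1)=(1+\zeta)(1+(1-\varepsilon)\zeta)$. For a power series $F$ in $\zeta$, let $\|F\|_2^2$ be the sum of the squared norms of its coefficients, and let $\|F\|_\infty$ be its maximal norm on the unit circle.

**Lemma 4** *Let $\alpha\le\lambda\le1$. The only zeros of $D=D(\cdot,\lambda)$ in the closed unit disc are a simple zero at $1$ when $\lambda=\alpha$ and a simple zero at $-1$ when $\lambda=1$. Moreover,*

$$\lambda\Big\|\frac{1-\zeta^2}{D}\Big\|_2^2\le\frac2\varepsilon,\qquad \lambda\Big\|\frac{1-\zeta^2}{D}\Big\|_\infty\le\frac2\varepsilon,\tag{8}$$

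*and, for $\lambda<1$,*

$$\lambda(1-\lambda)\Big\|\frac{1-\zeta}{D}\Big\|_2^2\le\frac{2}{\varepsilon\Gamma},\qquad \lambda(1-\lambda)\Big\|\frac{1-\zeta}{D}\Big\|_\infty\le\frac{12}{\varepsilon\Gamma}.\tag{9}$$

**Proof:** Write $D=1-a_1\zeta+a_2\zeta^2$. Then

$$a_2=1-\varepsilon\lambda\in(-1,1),\qquad D(1)=(\Gamma-2\varepsilon)(\lambda-\alpha),\qquad D(-1)=\Gamma(1-\lambda).$$

For $\alpha<\lambda<1$, the statement on the zeros is the Schur–Cohn criterion. At the two endpoints, $D=(1\mp\zeta)(1\mp a_2\zeta)$. In all cases $|a_1|\le1+a_2\le2$.

Let $\alpha<\lambda<1$, let $c_j$ be the Taylor coefficients of $1/D$, and put $\gamma_i=\sum_jc_jc_{j+i}$. The recurrence for the $c_j$ gives

$$\gamma_0-a_1\gamma_1+a_2\gamma_2=1,\qquad(1+a_2)\gamma_1=a_1\gamma_0,\qquad\gamma_2=a_1\gamma_1-a_2\gamma_0.$$

Hence $\gamma_0-\gamma_2=1/(1-a_2)=D(-1)(\gamma_0-\gamma_1)$. The squared 2-norms in (8) and (9) equal $2(\gamma_0-\gamma_2)$ and $2(\gamma_0-\gamma_1)$, so the first inequality in each pair holds with equality. Fatou's lemma extends these inequalities to the endpoints.

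On the unit circle, $|D|\ge|\operatorname{Im}(D/\zeta)|=\varepsilon\lambda|1-\zeta^2|/2$, which completes (8). Finally, $|D(\zeta)-D(-1)|\le4|1+\zeta|$, so

$$\Gamma\lambda(1-\lambda)|1-\zeta|\le2|D|+4\lambda|1-\zeta^2|\le(2+8/\varepsilon)|D|\le12|D|/\varepsilon.$$

This completes (9). ♠

**Proposition 5** *Let (2) hold. Suppose that the inner solver in (7) has either accuracy $\delta\le p^2\varepsilon/200$, or unbiased accuracy $\delta$ with $\delta^2\le p^5\varepsilon/1000$. Then*

$$(\mathbb E\|z_j-z^*\|^2)^{1/2}\le Cj^2\rho^j\|z^*\|,\qquad j\ge1,$$

*where $C$ depends only on $\alpha$ and $\varepsilon$.*

**Proof:** We regard the inner errors as the input of a linear feedback loop, as is customary in control theory. Let $P$ be the orthogonal projector onto $\ker B$ and let $Q=I-P$. From now on $x_j$ and $y_j$ denote the errors. Put

$$m_j=hB^Ty_j,\qquad r_{j+1}=B^Tv^*,\qquad e_{j+1}=B^T(v^*-v).$$

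Then $e_{j+1}=Qx_{j+1}$, $\|r_{j+1}\|=\|v^*\|_S$ and $\|e_{j+1}\|=\|v^*-v\|_S$. From (7),

$$x_{j+1}-(1+\rho^2)x_j+\rho^2x_{j-1}+A(h_0x_j-h_1x_{j-1})+m_{j+1}=0,\tag{10}$$

$$r_{j+1}=e_{j+1}+m_{j+1}-(1+\rho)m_j+\rho m_{j-1}.$$

For a sequence $w_j$, let $\bar w=\sum_{j\ge1}\rho^{-j}w_j\zeta^j$ as a formal power series. With $\pi(\zeta)=(1-\zeta)(1-\zeta/\rho)$, the two equations become

$$D(\zeta,A)\bar x+\bar m=\phi,\qquad\bar r=\bar e+\pi\bar m+\psi.$$

Here $\phi$ and $\psi$ are deterministic polynomials of degree at most two that come from the initial values. Their coefficients have norm at most $C\|z^*\|$.

Partition $A$ into blocks $A_{00},A_{01},A_{10},A_{11}$ according to $\ker B\oplus\operatorname{range}B^T$, so that $\alpha I\le A_{00}\le I$. Since $P\bar m=0$,

$$P\bar x=D(\zeta,A_{00})^{-1}(P\phi-\theta A_{01}\bar e).\tag{11}$$

Eliminating $P\bar x$ and $\bar m$ gives

$$\bar r=(I-\pi\Sigma)\bar e+\bar r^{\,0},\tag{12}$$

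where

$$\Sigma=D(\zeta,A_{11})-\theta^2A_{10}D(\zeta,A_{00})^{-1}A_{01},\qquad \bar r^{\,0}=\psi+\pi Q\phi-\pi\theta A_{10}D(\zeta,A_{00})^{-1}P\phi.$$

From $A^2\le A$ we get $A_{01}A_{10}\le A_{00}-A_{00}^2$. Therefore $A_{01}=(A_{00}-A_{00}^2)^{1/2}Y$ with $\|Y\|\le1$. Diagonalizing $A_{00}$ and using Lemma 4, we see that $\|\bar r^{\,0}\|_2\le C\|z^*\|$ and that $\pi\Sigma$ has no poles in the closed unit disc. In addition, $\lambda(1-\lambda)\le1/4$, $\Gamma\le4/\rho$, and $|1-\zeta/\rho|\le2/\rho$ on the circle. Thus (9) gives, for every constant vector $w$,

$$\|\pi\Sigma w\|_2^2\le\frac4{\rho^2}\Big(\sqrt2\,\Gamma+\frac{\Gamma^2}{\sqrt{2\varepsilon\Gamma}}\Big)^2\|w\|^2\le\frac{750}{\rho^5\varepsilon}\|w\|^2,\tag{13}$$

$$\|I-\pi\Sigma\|_\infty\le1+\frac2\rho\Big(2\Gamma+\frac{12\Gamma}{\varepsilon}\Big)\le\frac{130}{\rho^2\varepsilon}.\tag{14}$$

Let $\sigma_n^2=\sum_{j=1}^n\rho^{-2j}\,\mathbb E\|r_j\|^2$, which is finite for each $n$. If the solver has accuracy $\delta$, then (12) and (14) yield

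$$\sigma_n\le\tfrac{130}{200}\,\sigma_n+\|\bar r^{\,0}\|_2.$$

If it has unbiased accuracy $\delta$, the $e_j$ are martingale differences. All cross terms therefore vanish when we take the expected squared norm of a coefficient of (12). The series $I-\pi\Sigma$ is $-\pi\Sigma$ with its constant term removed, so (13) yields

$$\sigma_n^2\le\|\bar r^{\,0}\|_2^2+\frac{750}{\rho^5\varepsilon}\sum_{j=1}^n\rho^{-2j}\,\mathbb E\|e_j\|^2\le\|\bar r^{\,0}\|_2^2+\tfrac34\sigma_n^2.$$

In both cases $\sigma_n\le C\|z^*\|$, and hence $(\mathbb E\|e_j\|^2)^{1/2}\le C\rho^j\|z^*\|$. By Lemma 4, the $j$-th coefficient of $1/D$ has modulus at most $j+1$. So (11) gives the asserted bound for $Px_j$. Equation (10) then gives it for $m_j$, and $\|y_j\|\le\|m_j\|/h$. ♠

Note that the admissible inner tolerance does not tend to zero as $\alpha\to0$.

**Proof of the upper bounds in Theorem 1:** Let $\varepsilon$ be twice the upper bound to be proved. If $\varepsilon\ge2$, the output $z=0$ suffices, so assume $\varepsilon<2$.

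For (4), use $\lfloor k\rfloor-1$ inner CG steps. Their accuracy is at most $2q^{k-2}=p^2\varepsilon/200$, and the claim follows from Proposition 5 and (6).

For (5), use Lemma 3 with the largest integer $k_0$ such that $1+k_0+q/(1-q)<k$. Since $\log(1/q)\le(1-q)/q$,

$$4q^{2k_0-1}\le4q^{2k-5}q^{-2q/(1-q)}\le30\,q^{2k-5}=p^5\varepsilon/1000.$$

In particular $k_0\ge1$, and Proposition 5 applies. To respect the budget in every run, draw $K_1,\dots,K_N$ beforehand, conditioned on $\sum_j(K_j+1)\le kN$. By the law of large numbers, this event has probability at least $1/2$ for large $N$. The conditioning then at most doubles the mean square error, and (6) gives the claim. ♠

## 4 Lower estimates

We first construct hard problems in $\ell^2$, and pass to matrices afterwards.

Let $c=\sqrt{1-q^2}$. A *chain* is a space with coordinates $u_0,u_1,\dots$ and $w_1,w_2,\dots$. Level $0$ consists of $u_0$, and level $j\ge1$ consists of $u_j$ and $w_j$. With $\gamma=1/(\sqrt2(1-q))$, define

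$$(Bx)_0=\gamma(w_1+qu_1-cu_0),\qquad(Bx)_j=\gamma(w_{j+1}+qu_{j+1}-qw_j-u_j),\quad j\ge1.$$

Row $j$ involves only levels $j$ and $j+1$. If $Z$ is the forward shift, then $BB^T=(1-q)^{-2}(I-qZ)(I-qZ)^T$. Hence $I\le BB^T\le\beta I$.

Putting $\xi_j=(w_j+qu_j)/c$, one checks that $Bx=0$ if and only if

$$\xi_1=u_0,\qquad\begin{bmatrix}\xi_{j+1}\\ w_j\end{bmatrix}=\begin{bmatrix}q&c\\ c&-q\end{bmatrix}\begin{bmatrix}\xi_j\\ u_j\end{bmatrix},\quad j\ge1.\tag{15}$$

This matrix is orthogonal, and $\xi\in\ell^2$ whenever $u\in\ell^2$. So (15) defines an isometry $\Phi:u\mapsto w$ whose graph is $\ker B$. The vector $(u,-\Phi u)$ is orthogonal to this graph. Consequently the reflection $J=2P-I$ satisfies

$$J(u,0)=(0,\Phi u).\tag{16}$$

Now take a direct sum of chains, with $B$ acting on each one. Let $e$ be the unit vector at level $0$ of a distinguished chain, and let $R$ be a symmetric orthogonal operator with $Re=e$. Set

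$$A=\frac{(1+p^2)I-2pR}{(1+p)^2},\qquad f=\frac{2(1-p)}{(1+p)^2}\,e,\qquad g=0.\tag{17}$$

The spectrum of $A$ is contained in $\{\alpha,1\}$, so (2) holds.

**Lemma 6** *Let $a$ and $b$ be the unique solution of $a=e+pRb$, $b=Ja$. Then the solution of (1) with the data (17) satisfies $x^*=a+b$ and $\|z^*\|\le2/(1-p)$.*

**Proof:** We have $a=(I-pRJ)^{-1}e$, so $\|a\|=\|b\|\le1/(1-p)$. Also $a+b\in\ker B$ and $a-b\in\operatorname{range}B^T$. From $Ra=e+pb$ and $pRb=a-e$ we obtain

$$A(a+b)+\frac{1-p}{1+p}(a-b)=f.$$

Thus $x^*=a+b$ and $\|y^*\|\le\|B^Ty^*\|\le\|a-b\|$. It follows that $\|z^*\|^2\le4\|a\|^2$. ♠

As a schedule is read, we shall maintain increasing coordinate subspaces $\mathcal X$ and $\mathcal Y$ with the following property.

**(E)** Initially $f\in\mathcal X$, and at all times $B^T\mathcal Y\subseteq\mathcal X$. After a letter $\mathsf A$, the new $\mathcal X$ contains the image of the old $\mathcal X$ under $A$. After a letter $\mathsf B$, the new $\mathcal Y$ contains the image of the old $\mathcal X$ under $B$.

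Each chain is either *closed*, and contributes nothing, or *open to level $n$*. In the latter case it contributes its levels $0,\dots,n$ to $\mathcal X$ and its rows $0,\dots,n-1$ to $\mathcal Y$. Initially only the distinguished chain is open, to level $0$. Each letter $\mathsf B$ raises $n$ by one in every open chain. This ensures all of (E) except the condition on the letter $\mathsf A$, which depends on $R$.

We may assume that the schedule has exactly $N$ letters $\mathsf A$. Write it as $\mathsf B^{k_1}\mathsf A\cdots\mathsf B^{k_N}\mathsf A\,\mathsf B^{k_{N+1}}$, where $\sum_i k_i\le kN$. The first choice of $R$ is tuned to the schedule.

**Lemma 7** *For each schedule there is a problem (17) on a single chain such that (E) holds and, at the end,*

$$\operatorname{dist}(x^*,\mathcal X)\ge p\Big(\frac{p+q^k}{1+pq^k}\Big)^N.$$

*At each letter $\mathsf A$, the action of $A$ on $\mathcal X$ depends only on the preceding letters.*

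**Proof:** Divide the levels $1,2,\dots$ into consecutive cells of lengths $k_1,\dots,k_{N+1},1,1,\dots$, omitting empty cells. In a cell of length $l$, let $\hat u$ and $\hat w$ be the unit vectors proportional to $(q^{l-1},\dots,q,1)$ in the $u$-coordinates and to $(1,q,\dots,q^{l-1})$ in the $w$-coordinates. Let $R$ exchange $\hat u$ and $\hat w$ in every cell and fix the orthogonal complement of these vectors. At each letter $\mathsf A$, the space $\mathcal X$ consists of level $0$ and complete cells. This proves (E) and the last assertion.

Put $\mu=q^l$ and $s=\sqrt{1-\mu^2}$. Across the cell, (15) is an orthogonal map from the entering value of $\xi$ and the $u$-coordinates to the outgoing value of $\xi$ and the $w$-coordinates. Its first column is $(\mu,s\hat w)$. Its first row is $(\mu,s\hat u)$, so it maps this vector to $(1,0)$. By linearity,

$$(\xi,\;t\hat u)\mapsto\big(\mu\xi+st,\;(s\xi-\mu t)\hat w\big).$$

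By (16), the equations of Lemma 6 hold if $u_0=1$ and, in each cell, $a=t\hat u$ with $t=p(s\xi-\mu t)$. Then $t=ps\xi/(1+p\mu)$, and the cell multiplies $\xi$ by

$$F(l)=\frac{p+q^l}{1+pq^l}.$$

The resulting vectors decay geometrically, so they belong to $\ell^2$. Let $n=\sum_ik_i$. Orthogonality in (15) gives $\sum_{j>n}w_j^2\ge\xi_{n+1}^2$. Since $F(0)=1$ and $F\ge p$,

$$\operatorname{dist}(x^*,\mathcal X)\ge\xi_{n+1}\ge p\prod_{i=1}^NF(k_i).$$

For real $l\ge0$,

$$(\log F)'(l)=\frac{(1-p^2)\log q}{1+p^2+p(q^l+q^{-l})}$$

is negative and increasing. Jensen's inequality therefore bounds the product from below by $F(k)^N$. ♠

The second choice of $R$ works for all schedules at once.

**Lemma 8** *There is a problem (17) such that, for every schedule, (E) holds and, at the end,*

$$\operatorname{dist}(x^*,\mathcal X)^2\ge p^2\big(p^2+(1-p^2)q^{2k}\big)^N.$$

**Proof:** Take one chain for each finite sequence $\tau$ of positive integers. The empty sequence labels the distinguished chain. Let $R$ exchange the coordinate $w_l$ of chain $\tau$ with the coordinate $u_0$ of chain $(\tau,l)$, and fix all other coordinates. At a letter $\mathsf A$, we open to level $0$ every closed chain $(\tau,l)$ whose parent $\tau$ is open to level at least $l$. Then (E) holds.

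By (15) and (16), $RJ$ maps the level $0$ vector of chain $\tau$ to a combination of the level $0$ vectors of the chains $(\tau,l)$, with coefficients $cq^{l-1}$. Now $a=\sum_{d\ge0}p^d(RJ)^de$, and $b$ has only $w$-coordinates. Hence the squared $u_0$-coordinate of $x^*$ in chain $(l_1,\dots,l_d)$ is

$$p^{2d}\prod_{i=1}^d(1-q^2)q^{2(l_i-1)}.\tag{18}$$

Let $l_1,l_2,\dots$ be independent positive random integers with $\mathbb P(l_i>j)=q^{2j}$. The product in (18) is the probability of the corresponding initial segment. Let $d_i$ be the largest $d$ such that chain $(l_1,\dots,l_d)$ is open just after the $i$-th letter $\mathsf A$, with $d_0=0$. Summing (18) over the closed chains with an open parent gives

$$\operatorname{dist}(x^*,\mathcal X)^2\ge\mathbb E\,p^{2(d_N+1)}.$$

Just after the $(i-1)$-th letter $\mathsf A$, the last open chain on the random path is open to some level $n$. The history up to that time tells us about the next integer $l$ only that $l>n$. At the $i$-th letter $\mathsf A$, the depth increases by one if $l\le n+k_i$, and is unchanged otherwise.

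The geometric distribution is memoryless. So the increments $d_i-d_{i-1}$ are independent, and the $i$-th one vanishes with probability $q^{2k_i}$. Thus

$$\mathbb E\,p^{2d_N}=\prod_{i=1}^N\big(p^2+(1-p^2)q^{2k_i}\big).$$

The logarithm of each factor is convex and decreasing in $k_i$, and Jensen's inequality completes the proof. ♠

It remains to pass to finite dimensions and to algorithms that multiply by arbitrary vectors. For deterministic algorithms we use the adversarial change of basis of Nemirovsky [10]. The randomized argument is in the spirit of the reduction to block Krylov methods by Chewi et al. [4].

**Proposition 9** *For all $N\ge1$ and $k>0$,*

$$\mathcal E_{\rm det}(N,k)\ge\frac{p(1-p)}4\Big(\frac{p+q^k}{1+pq^k}\Big)^N,\qquad \mathcal E_{\rm ran}(N,k)\ge\frac{p(1-p)}4\big(p^2+(1-p^2)q^{2k}\big)^{N/2}.$$

*The first bound also holds for randomized algorithms whose schedule is fixed in advance.*

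**Proof:** *Finite sections.* Fix an integer $L>kN$. In each chain keep the levels $0,\dots,L$ and the rows $0,\dots,L-1$. In Lemma 8, keep only the chains whose label has length and entries at most $L$. The new matrices $A$ and $BB^T$ are principal submatrices of the old ones, so (2) and (E) persist.

The new saddle point matrix $\mathcal K_L$ is a principal submatrix of $\mathcal K$, and $\|\mathcal K_L^{-1}\|$ is bounded in terms of $\alpha$ and $\beta$. If $\Pi_L$ projects onto the retained coordinates, the new solution satisfies

$$\|z_L^*-\Pi_Lz^*\|\le\|\mathcal K_L^{-1}\|\,\|\mathcal K\|\,\|(I-\Pi_L)z^*\|\to0.$$

There are finitely many schedules. For large $L$, the lower bounds on $\operatorname{dist}(x^*,\mathcal X)/\|z^*\|$ from Lemmas 6–8 therefore hold for all of them, up to a factor $3/4$. Denote the finite data by $A_0,B_0,f_0$, the block sizes by $n_0,m_0$, and the solution again by $z^*$.

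*Randomized algorithms.* Use the problem of Lemma 8, or that of Lemma 7 if the schedule is fixed. Let $A_0$ and $B_0$ act on matrices with $\nu$ columns, with the Frobenius inner product. Take the right-hand side $f_0\mathbf e_1^T$, so that the solution is $z^*\mathbf e_1^T$. Present this problem to the algorithm after independent Haar distributed orthogonal changes of basis $U$ and $V$ in the two spaces, and fix its seed.

We may sample $U$ while the algorithm runs. At each moment $U$ has been specified on a subspace, whose image is a space $\mathcal U$ of $n_0\times\nu$ matrices. Conditionally on the past, $U$ is a uniformly distributed isometry between the two orthogonal complements. The space $\mathcal U$ grows in two ways.

- If the algorithm submits or outputs a vector outside the specified subspace, the direction added to $\mathcal U$ is uniform in $\mathcal U^\perp$. We realize it as the projection of a new standard Gaussian matrix.
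- The right-hand side and the results of products are added to $\mathcal U$ when they are returned. New directions receive uniformly chosen preimages.

Treat $V$ in the same way, with image $\mathcal V$. Then $\mathcal U$ and $\mathcal V$ are spanned by the right-hand side, Gaussian matrices and results of products.

At most $T=N+2\lfloor kN\rfloor+1$ Gaussian matrices of each shape are needed, and we draw them all in advance. Let $\Pi$ be the orthogonal projector in $\mathbb R^\nu$ onto the complement of the span of all their rows. By rotational invariance,

$$\mathbb E\|\Pi\mathbf e_1\|^2\ge1-T(n_0+m_0)/\nu.$$

Right multiplication by $\Pi$ annihilates the Gaussian matrices and commutes with the products. By (E) and induction, the columns of $W\Pi$ lie in $\mathcal X$ for $W\in\mathcal U$, and in $\mathcal Y$ for $W\in\mathcal V$. Hence the $x$-part $W$ of the output satisfies

$$\|W-x^*\mathbf e_1^T\|\ge\|W\Pi-x^*(\Pi\mathbf e_1)^T\|\ge\operatorname{dist}(x^*,\mathcal X)\,\|\Pi\mathbf e_1\|.$$

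The bound on the distance holds for whichever schedule occurs. Take $\nu$ large and average over the seed. Some pair $U,V$ then gives the asserted mean square error.

*Deterministic algorithms.* Take $\nu>T$. Let $B_0$ act on all columns. Let $A$ act as the matrix of Lemma 7 on the first column and as the identity on the others. Construct $U$ and $V$ as above, but choose the preimages arbitrarily, and replace each Gaussian matrix by a matrix supported in one previously unused column other than the first.

By (E), the first column of every element of $\mathcal U$ lies in $\mathcal X$. By the last assertion of Lemma 7, every product can be answered from the schedule seen so far. When the algorithm stops, we complete $A$, $U$ and $V$. The algorithm is deterministic, so it repeats the same run on the completed problem, and its error is at least $\operatorname{dist}(x^*,\mathcal X)$. ♠

**Proof of the lower bounds in Theorem 1:** The second bound of Proposition 9 gives $\mathcal L_{\rm ran}(k)\ge q^{2k}$. With $\mu=q^k$, the first gives

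$$\mathcal L_{\rm det}(k)\ge\frac{\mu\,(2p+(1+p^2)\mu)}{(1+p\mu)^2}\ge\frac{2p\mu}{1+p\mu}\ge p\mu.$$

The same calculation applies to a schedule fixed in advance. ♠

## 5 Positive definite systems

The same phenomenon occurs in the inner-outer setting of [6, 7, 8]. Consider a system $H\xi=b$ with an SPD preconditioner $M$ such that

$$\alpha M\le H\le M,\qquad I\le M\le\beta I.$$

An algorithm with budget $(N,k)$ now performs at most $N$ products with $H$ and $kN$ products with $M$. Errors are measured in the $M$-norm, and the losses are defined as before.

**Theorem 10** *In this setting the upper bounds in (4) and (5) hold as stated. The lower bounds hold with $k+1$ in place of $k$ in the exponents.*

**Proof:** For the upper bounds, start from zero and iterate

$$\begin{aligned}
v&\approx v^*=M^{-1}\big(h_0(b-H\xi_j)-h_1(b-H\xi_{j-1})-\rho^2Md_{j-1}\big),\\
d_{j+1}&=\rho^2d_{j-1}+v,\qquad\xi_{j+1}=\xi_j+\rho^2(\xi_j-\xi_{j-1})+d_{j+1}.
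\end{aligned}$$

With $K$ inner CG steps, one step costs one product with $H$ and $K+1$ products with $M$. For the analysis, change variables so that $M=I$ and $\alpha I\le H\le I$. Put $x_j=\xi_j-\xi^*$, $r_{j+1}=v^*$ and $e_{j+1}=v^*-v$. Up to polynomials that come from the initial values,

$$D(\zeta,H)\bar x=-\bar e,\qquad\bar d=D(\zeta,0)\bar x,\qquad\bar r=\bar e+(1-\zeta^2)\bar d.$$

So (12) holds with $\pi\Sigma$ replaced by

$$\Psi=(1-\zeta^2)\big(I-\theta HD(\zeta,H)^{-1}\big),$$

whose constant term is $I$. By (8), we again have $\|\bar r^{\,0}\|_2\le C\|\xi^*\|$, and

$$\|\Psi w\|_2\le\big(\sqrt2+\Gamma\sqrt{2/\varepsilon}\big)\|w\|,\qquad\|\Psi\|_\infty\le2+2\Gamma/\varepsilon.$$

These estimates imply the final bounds in (13) and (14). The rest of Section 3 applies unchanged.

For the lower bounds, take the problems of Lemmas 7 and 8. On each chain, (15) parametrizes $\ker B$ as $x=G\xi$, where

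$$u_0=\xi_1,\qquad cu_j=\xi_{j+1}-q\xi_j,\qquad cw_j=\xi_j-q\xi_{j+1}.$$

Since $\|x\|^2=2\|w\|^2$, we have $G^TG=2c^{-2}(I-qZ)(I-qZ)^T$. Rescale $G$ so that $I\le G^TG\le\beta I$, and set

$$M=G^TG,\qquad H=G^TAG,\qquad b=G^Tf.$$

This problem is admissible, and $G\xi^*=x^*$.

Identify the coordinate $\xi_{j+1}$ with row $j$. That row of $G^T$ involves only levels $j$ and $j+1$, so (E) holds with $G^T$ in place of $B$. Forming $b$ and multiplying by $M$ each count as a letter $\mathsf B$, and multiplying by $H$ counts as $\mathsf A\mathsf B$. At most $(k+1)N$ letters $\mathsf B$ precede the last letter $\mathsf A$. This is all that the use of Jensen's inequality in Lemmas 7 and 8 requires, so their bounds hold with $k+1$ in place of $k$.

Finally, $G\mathcal Y\subseteq\mathcal X$ gives $\operatorname{dist}(\xi^*,\mathcal Y)\ge\beta^{-1/2}\operatorname{dist}(x^*,\mathcal X)$. The proof of Proposition 9 now applies to principal submatrices of $H$ and $M$, with a single change of basis. In its deterministic part we take $H=M$ on all columns but the first. ♠

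## 6 Concluding remarks

The two hard problems explain the two exponents. In Lemma 7 the schedule can be anticipated, so the part of the solution missed by the inner iteration can be aligned with the outer error, and their magnitudes add. In Lemma 8 the two contributions are orthogonal, and their squares add. Proposition 5 shows that, against unbiased inner solves, no problem does worse than this by more than a constant factor in the loss.

The gain concerns the joint budget and does not change the order of the total work. Indeed, if all cells in Lemma 7 have length one, (E) holds for every schedule. The proof of Proposition 9 then gives

$$\rho_{\rm ran}(k)\ge\Big(\frac{p+q}{1+pq}\Big)^k=\Big(\frac{1-\sqrt{\alpha/\beta}}{1+\sqrt{\alpha/\beta}}\Big)^k.$$

The constants in our upper bounds are large and have not been optimized. The strict separation is therefore proved only for accurate inner solves, and we make no claim about running times at loose tolerances. The exact value of $\rho_{\rm ran}(k)$, and the smallest $k$ at which it falls below $\rho_{\rm det}(k)$, remain open.

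## References

[1] R. E. Bank, B. D. Welfert and H. Yserentant, *A class of iterative methods for solving saddle point problems*, Numer. Math., 56:645–666, 1990.

[2] M. Benzi, G. H. Golub and J. Liesen, *Numerical solution of saddle point problems*, Acta Numerica, 14:1–137, 2005.

[3] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, *RECAPP: Crafting a more efficient catalyst for convex optimization*, Proc. ICML, 2022.

[4] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, *Query lower bounds for log-concave sampling*, Proc. FOCS, 2023.

[5] M. Filippone and R. Engler, *Enabling scalable stochastic gradient-based inference for Gaussian processes by employing the Unbiased LInear System SolvEr (ULISSE)*, Proc. ICML, 2015.

[6] E. Giladi, G. H. Golub and J. B. Keller, *Inner and outer iterations for the Chebyshev algorithm*, SIAM J. Numer. Anal., 35:300–319, 1998.

[7] G. H. Golub and M. L. Overton, *The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems*, Numer. Math., 53:571–593, 1988.

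[8] G. H. Golub and Q. Ye, *Inexact preconditioned conjugate gradient method with inner-outer iteration*, SIAM J. Sci. Comput., 21:1305–1320, 1999.

[9] C. Keller, N. I. M. Gould and A. J. Wathen, *Constraint preconditioning for indefinite linear systems*, SIAM J. Matrix Anal. Appl., 21:1300–1317, 2000.

[10] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8:153–175, 1992.

[11] A. Potapczynski, L. Wu, D. Biderman, G. Pleiss and J. P. Cunningham, *Bias-free scalable Gaussian processes via randomized truncations*, Proc. ICML, 2021.

[12] A. Salim, L. Condat, D. Kovalev and P. Richtárik, *An optimal algorithm for strongly convex minimization under affine constraints*, Proc. AISTATS, 2022; arXiv:2102.11079.

[13] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, *Optimal algorithms for smooth and strongly convex distributed optimization in networks*, Proc. ICML, 2017.

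[14] J. Schöberl and W. Zulehner, *Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems*, SIAM J. Matrix Anal. Appl., 29:752–773, 2007.

[15] M. Tani and V. Simoncini, *Refined spectral estimates for preconditioned saddle point linear systems in a non-standard inner product*, ANZIAM J., 54:C291–C308, 2013.

[16] B. Van Scoy and L. Lessard, *The speed-robustness trade-off for first-order methods with additive gradient noise*, arXiv:2109.05059, 2021.

[17] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Proc. NIPS, 2016.

[18] *On randomization in smooth convex optimization and beating the silver exponent*, preprint, arXiv:2612.42935.
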